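# Hardy's inequality and the sharp threshold for robust variable selection in longitudinal regression with independent Gaussian covariates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Hardy inequality; Longitudinal data; Penalized estimating equation; Robust method; Variable selection

## Abstract

We study variable selection for longitudinal data with a fixed number $m$ of visits, Gaussian covariates that are independent across visits, and arbitrary fixed error vectors. A robust model is described by a Lipschitz function $\rho$ that measures how outlying a subject's error vector is. Let $J$ be a lightly trimmed sum of $\rho^{-2}$ over the $n$ subjects, and let $H$ be the best constant in Hardy's inequality with weight $\rho^{-2}$. Suppose there are $d$ standard normal covariates, of which at most $s=d^{\vartheta+o(1)}$ are active, with $0<\vartheta<1$ and $s\log d=o(n)$. Under mild range conditions, a penalized estimating equation selects the true model once the nonzero coefficients exceed $(1+\sqrt\vartheta)\{2\log d/(HJ)\}^{1/2}$ by any fixed factor. No method achieves this with a larger constant than $H$. When $\rho$ is the distance to a set of nuisance profiles, such a guarantee exists exactly when the set has Assouad dimension below $m-2$. A finite-sample version allows correlated covariates, a data-driven choice of $\rho$ and a limited number of adversarial subjects. We apply the results to models in which every subject has its own variance, its own correlation and its own outlying visits.

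## 1. Introduction

Longitudinal data can be unreliable in several ways at once. A single visit may be misrecorded, a whole subject may be atypical, and the variance and correlation may differ between subjects. A variable selection method should withstand all of these while making full use of the subjects that are measured well.

Fan, Qin and Zhu [9] addressed this problem by penalizing an estimating equation built from Huber's score, leverage weights and a working correlation. They proved an oracle property under the assumed model in fixed dimension. Resistance to outliers and the benefit of modeling the correlation were examined by simulation. Related work treats high-dimensional estimating equations [21], nonconvex robust losses [16] and robust mixed models [22]. These results analyze given procedures. They do not say how weak a signal can be selected under a given description of the outliers, or which score should be used.

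More is known when each unit is observed once. If a fraction $\alpha$ of the errors are bounded by one and the others are arbitrary but independent of the design, the $\ell_1$-penalized Huber estimator has squared error of order $s\log d/(\alpha^2n)$, and the factor $\alpha^{-2}$ is unavoidable [6]. There is evidence of a computational barrier even when the inliers are noiseless [5]. Unknown unit-specific variances have been studied for mean estimation [3] and regression [4], and sufficient conditions for sparse recovery from data of mixed quality appear in [2]. With $m$ normal replicates per unknown variance, weights containing the factor $m-2$ go back at least to Neyman and Scott [19]. For independent normal errors of equal variance, the sharp threshold for exact selection is known; see [18] and the references there.

In this paper we determine the threshold for every robust model that is described by a Lipschitz outlyingness function $\rho$. The covariates are Gaussian and independent across visits, and the errors are arbitrary fixed vectors. For standard normal covariates and polynomial sparsity, the information that can be guaranteed from a subject with error $e$ is $H(\rho)/\rho(e)^2$, after a small number of the best subjects are set aside. Here $H(\rho)$ is the best constant in Hardy's inequality. The optimal score is the logarithmic gradient of a positive solution of the associated Schrödinger equation, and a simple iteration started at zero finds the required root. This is an analogue, for variable selection, of Huber's minimax theorem [12]. It does not require the well-measured subjects to form a majority, or even a positive fraction.

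As an application, let each subject have its own variance, its own nonnegative exchangeable or AR(1) correlation, and up to $t$ outlying visits. The trimmed information of generalized least squares on the clean data is then attainable up to a constant if $m\ge t+4$. It is not attainable if $m=t+2$ or $m=t+3$.

Several tools are borrowed. The expression $2\operatorname{div}\psi-|\psi|^2$ and its link with potential theory come from Brown [1] and Stein [20]; Feng et al. [10] use it to choose regression scores. The geometric criterion for Hardy's inequality is known in analysis [14,15]. The algorithm combines the minimax concave penalty [24], hard thresholding at an enlarged sparsity level [13] and a decreasing scale parameter, as in [17]. Rotational invariance is used as in [8]. The contribution here is the equivalence between Hardy's inequality and the selection problem, with a finite-sample analysis that is uniform over the errors.

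Section 2 presents the estimating equation and the main theorems. The algorithm is described in Section 3, examples follow in Section 4, and Section 5 concludes. Proofs are collected in the Appendix.

## 2. Main results

### 2.1. Penalized robust estimating equation

There are $n$ subjects with $m$ visits each, and

$$Y_i=X_i\beta_0+e_i,\qquad i=1,\dots,n,\tag{2.1}$$

where $Y_i,e_i\in\mathbb R^m$ and $X_i$ is $m\times d$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

An *outlyingness function* is a 1-Lipschitz function $\rho:\mathbb R^m\to[0,\infty)$. The main example is the distance to a set $Z$ of nuisance profiles, such as constant shifts combined with errors at a few visits. Let $\rho_{(1)}\le\dots\le\rho_{(n)}$ be the ordered values of $\rho(e_i)$, and put

$$J_K(\rho)=\sum_{i>K}\rho_{(i)}^{-2},$$

with $1/0=\infty$. Thus the $K$ best subjects are omitted, and grossly outlying subjects contribute almost nothing.

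Let $H(\rho)$ be the largest $H\ge0$ for which Hardy's inequality

$$H\int_{\mathbb R^m}\frac{u^2}{\rho^2}\le4\int_{\mathbb R^m}|\nabla u|^2\qquad\text{for all }u\in C_c^\infty(\mathbb R^m)\tag{2.2}$$

holds. It is zero if the integral on the left can be infinite. The product $H(\rho)J_K(\rho)$ does not change when $\rho$ is multiplied by a constant, so the Lipschitz constant one is only a normalization.

For $h>0$, define $\rho_h=(\rho^2+h^2)^{1/2}$ and $V_h=H(\rho)/\rho_h^2$.

**Lemma 1.** *If $H(\rho)>0$, then for every $h>0$ there is a $C^1$ score $\psi_h:\mathbb R^m\to\mathbb R^m$ such that*

$$2\operatorname{div}\psi_h-|\psi_h|^2\ge V_h\tag{2.3}$$

*and, for a constant $A$ depending only on $m$,*

$$|\psi_h|^2+\|\psi_h'\|\le A\rho_h^{-2},\qquad \|\psi_h'(y)-\psi_h'(x)\|\le\frac{A|y-x|^{1/2}}{\rho_h(x)^{5/2}}\quad\text{if }|y-x|\le\frac{\rho_h(x)}8.\tag{2.4}$$

*One may take $\psi_h=-2\nabla\log\varphi$, where $\varphi>0$ solves $4\Delta\varphi+V_h\varphi=0$.*

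Fix a failure probability $\delta\in(0,1)$. To guard against leverage points, set $w_i=0$ if some entry of $X_i$ exceeds $\{2\log(8nmd/\delta)\}^{1/2}$ in absolute value, and $w_i=1$ otherwise. The robust estimating function is

$$U_h^R(\beta)=\sum_{i=1}^nw_iX_i^T\psi_h(Y_i-X_i\beta),$$

and the penalized equation is

$$0\in U_h^R(\beta)-\hat D\,q_\lambda(|\beta|)\operatorname{sgn}(\beta),\qquad q_\lambda(x)=(\lambda-x/a)_+.\tag{2.5}$$

The penalty acts coordinatewise, and in (2.5) the sign of zero is the interval $[-1,1]$. Section 3 selects $\rho$, $h$, $\hat D$ and $\lambda$ from the data. It returns a preliminary estimator $\bar\beta$ and a final estimator $\hat\beta$.

### 2.2. Finite-sample and asymptotic properties

We use the following conditions.

- (C.1) The $nm$ rows of $X_1,\dots,X_n$ are independent $N(0,\Gamma)$ vectors, and the eigenvalues of $\Gamma$ lie in $[1/\kappa,1]$.
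- (C.2) The errors $e_1,\dots,e_n$ are arbitrary fixed vectors.
- (C.3) The support $S$ of $\beta_0$ has at most $s$ elements, where $1\le s\le d$. Also $|\beta_0|\le M$, where $M\ge\max(n,3)$.
- (C.4) An adversary who sees the whole sample replaces at most $n_0$ of the pairs $(X_i,Y_i)$ by arbitrary values.
- (C.5) $\mathcal R$ is a finite set of candidate outlyingness functions, each with $H(\rho)\ge H_0>0$.

**Remark.** The analyst knows $\kappa,s,M,n_0$ and $\mathcal R$, but not $\Gamma$. By conditioning, (C.2) covers any random errors that are independent of the covariates. No moments, symmetry or independence between subjects are required. Condition (C.4) adds outliers that may depend on the covariates, including bad leverage points.

The next lemma gives a uniform linear expansion. It requires only that the effective number of subjects $N$ be large, and $N$ may be far smaller than $n$. Let $\mathcal S$ be the set of vectors in the unit ball of $\mathbb R^d$ with at most $2k$ nonzero entries, where $1\le k\le d$.

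**Lemma 2.** *Assume (C.1), (C.2), (2.3), (2.4) and $H(\rho)\ge H_0$. Let $W\ge\sum_iV_h(e_i)$, $N=h^2W$ and $D=\sum_i\operatorname{div}\psi_h(e_i)$. For each $\eta\in(0,1)$ there are $\theta,c_1\in(0,1)$, depending only on $\eta,m,A,H_0$, with the following property. If $k\log(ed/k)\le c_1N$, then with probability at least $1-e^{-c_1N}$, for all $u,v,z\in\mathcal S$ and $r_i=e_i-\theta hX_iz$,*

$$\Big|\sum_i(X_iu)^T\psi_h'(r_i)X_iv-D\,u^T\Gamma v\Big|\le\eta W,\tag{2.6}$$

$$\sum_i|g(r_i)-g(e_i)|\le\eta W\qquad\text{for }g=V_h,\ \operatorname{div}\psi_h,\ |\psi_h|^2.\tag{2.7}$$

Put

$$Q=\frac{60|\mathcal R|\log M}{\delta},\qquad z_p=\sqrt{2\log(pQ)},\qquad L=s\log\frac{ed}s+\log Q+n_0^2\,s\log\frac{nd}\delta.$$

**Theorem 1.** *Assume (C.1)–(C.5), and fix $a>\kappa$ and $\epsilon\in(0,1)$. There is a constant $C_*$, depending only on $m,\kappa,a,\epsilon,H_0$, such that the following holds. Let $K\ge C_*L$ and*

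$$\mathcal I=\min\Big\{M^2,\ \max_{\rho\in\mathcal R}H(\rho)J_K(\rho)\Big\},$$

*and suppose $\mathcal I\ge M^{-2}$. Then, with probability at least $1-\delta$:*

*(a) $|\bar\beta-\beta_0|^2\le C_*L/\mathcal I$.*

*(b) If*

$$\min_{j\in S}|\beta_{0j}|\ge(1+\epsilon)\frac{az_d+\sqrt\kappa\,z_s}{\sqrt{\mathcal I}},\tag{2.8}$$

*then $\hat\beta$ has exactly the support and signs of $\beta_0$.*

*(c) If (2.8) holds and $n_0=0$, the final iteration, when continued, converges to a solution of (2.5). This solution vanishes outside $S$ and solves the unpenalized equation of the true submodel.*

We now show that the Hardy constant cannot be improved. Take $\Gamma=I_d$ and $n_0=0$, and let $n,d\to\infty$ with

$$\frac{\log s}{\log d}\to\vartheta\in(0,1),\quad s\log d=o(K),\quad K=o(n),\quad M\ge n^2,\quad \log\log M=o(\log d).\tag{2.9}$$

For $H,J>0$, let $\Theta(H,J)$ be the set of all $(\beta_0,e_1,\dots,e_n)$ that satisfy (C.3) and

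$$J_K(\rho)\ge J,\qquad\min_{j\in S}|\beta_{0j}|\ge(1+\sqrt\vartheta)\sqrt{\frac{2\log d}{HJ}}.$$

**Theorem 2.** *Fix $m$ and an outlyingness function $\rho$, and consider the setting of (2.9).*

*(a) If $H<H(\rho)$, then, for suitable $a,\epsilon,\delta$, the estimator $\hat\beta$ has support $S$ with probability tending to one, uniformly over $J\in[1/M,M]$ and over $\Theta(H,J)$.*

*(b) If $H>H(\rho)$, there is $c>0$ such that, for $J=cn$ and every selection rule $\hat S$,*

$$\inf_{\Theta(H,J)}P(\hat S=S)\to0.$$

*If $\rho$ is positively homogeneous of degree one, this holds for every sequence $J\in[1/M,M]$.*

It remains to decide when $H(\rho)$ is positive. The Assouad dimension $\dim_AZ$ is the infimum of the exponents $\alpha$ for which, for some $C$ and all $0<r<R$, the part of $Z$ in any ball of radius $R$ can be covered by $C(R/r)^\alpha$ balls of radius $r$. The following criterion is known [14,15], and we include a short proof.

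**Proposition 1.** *Let $Z\subset\mathbb R^m$ be closed and nonempty, and let $\rho=\operatorname{dist}(\cdot,Z)$. Then $H(\rho)>0$ if and only if $\dim_AZ<m-2$.*

In the setting of (2.9), therefore, selection can be guaranteed at a constant multiple of $\{\log d/J_K(\rho)\}^{1/2}$ if and only if the nuisance profiles have Assouad codimension greater than two.

## 3. Implementation

Since $a>\kappa$, we can choose $\zeta\in(0,1)$ so that

$$\omega=(1+\zeta)\frac a{a-1}\Big(1-\frac1\kappa+\zeta\Big)<1.$$

Set $k=\min\{d,\lceil s/\zeta^2\rceil\}$, $t_0=\lceil\log(4M)/\log(1/\omega)\rceil$ and $\nu=C_0L$. The constant $C_0$ is fixed in the proof and depends on the same quantities as $C_*$.

Let $\Pi_k$ keep the $k$ entries of largest magnitude and set the others to zero. Define

$$T_\lambda(x)=\operatorname{sgn}(x)\min\Big\{|x|,\frac a{a-1}(|x|-\lambda)_+\Big\},\qquad\Phi_\lambda(b)=\Pi_kT_\lambda\{b+U_h^R(b)/\hat D\},$$

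where $T_\lambda$ acts coordinatewise. Start from $b=0$ and $h=M^2$.

1. Compute $r_i=Y_i-X_ib$. Choose $\rho\in\mathcal R$ to maximize $\sum_iw_iV_h(r_i)$, and call the maximum $\hat W$. For this $\rho$, put $\hat D=\sum_iw_i\operatorname{div}\psi_h(r_i)$. If $\hat D\le0$, stop and return zero.
2. Apply $\Phi_0$ to $b$ a total of $t_0$ times.
3. If $h^2\hat W>8\nu$ and $h>1/M$, halve $h$ and return to Step 1. Otherwise set $\bar\beta=b$.
4. Put $\lambda=(1+\epsilon/4)z_d/\sqrt{\hat W}$. Apply $\Phi_\lambda$ to $\bar\beta$ a total of $t_0+1$ times, and call the result $\hat\beta$.

The algorithm makes $O\{(\log M+|\mathcal R|)\log M\}$ passes through the data. Each pass evaluates an outlyingness function, a score or its divergence. For general $\rho$, the optimal score requires solving a differential equation in $\mathbb R^m$ that does not involve the data.

Explicit scores can be used instead. The proof of Theorem 1 uses only (2.3) and (2.4). It therefore remains valid when $H(\rho)$ is replaced throughout by a smaller constant for which such scores are available, with $C_*$ also depending on $A$.

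In particular, let $Z$ be a union of $l_0$ subspaces of codimension at least $m'\ge3$, and let $P_l$ project onto the orthogonal complement of the $l$th subspace. Take

$$\psi_h(x)=\frac{m'-2}{l_0}\sum_{l=1}^{l_0}\frac{P_lx}{|P_lx|^2+h^2}.\tag{3.1}$$

Writing $y_l=|P_lx|^2+h^2$, the $l$th fraction has divergence at least $(m'-2)/y_l$ and squared norm at most $1/y_l$. The left side of (2.3) is concave in the score, so (2.3) holds for $\rho=\operatorname{dist}(\cdot,Z)$ with the constant $(m'-2)^2/l_0$. The $j$th derivative of the fraction is $O(y_l^{-(j+1)/2})$, which gives (2.4). With these scores the algorithm needs polynomially many arithmetic operations.

## 4. Examples

**Random effects.** If $Z$ is a $q$-dimensional space of subject effects and $m-q\ge3$, the classical Hardy constant is $(m-q-2)^2$, so the score (3.1) is optimal. For normal noise with covariance $\sigma_i^2I_m$, the contribution $H(\rho)\rho(e_i)^{-2}$ has mean $(m-q-2)/\sigma_i^2$. This is the Neyman–Scott factor.

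**A few accurate visits.** Let $m\ge3$, and let $Z$ consist of the vectors with at least three zero entries. Suppose that $\alpha n\ge2K$ subjects each have three errors bounded by one, while all other errors are arbitrary. Then $J_K(\rho)\ge\alpha n/6$. Theorem 1 with the score (3.1) gives squared error $O\{L/(\alpha n)\}$. Grouping of the accurate observations thus improves the factor $\alpha^{-2}$ of [6] to $\alpha^{-1}$, in both the error and the sample size.

**Huber's score.** Let $m\ge t+3$, and let $c(x)$ be the vector $x$ clipped coordinatewise at its $(m-t)$th smallest absolute entry. For the Winsorized norm $\rho(x)=|c(x)|$, which is Lipschitz,

$$H(\rho)\ge(m-t-2)^2.$$

Indeed, $\operatorname{div}c=m-t$ and $c^T\nabla|c|^2=2|c|^2$ almost everywhere, as in Stein's calculation [20]. Hence the Lipschitz field $\psi=(m-t-2)c/(|c|^2+h^2)$ satisfies (2.3) almost everywhere with the stated constant. Integration by parts gives $\int u^2(2\operatorname{div}\psi-|\psi|^2)\le4\int|\nabla u|^2$, and (2.2) follows as $h\to0$.

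**Subject-specific correlation with outlying visits.** Let $e_i=g_i+o_i$, with all these vectors independent of the covariates. The $g_i$ are independent, with mean zero and covariance $\Sigma_i=\sigma_i^2R_i\succ0$. Each $o_i$ has at most $t$ nonzero entries, whose positions and values may depend on $g_1,\dots,g_n$.

When $\Gamma=I_d$, generalized least squares with known $\Sigma_i$ and no outliers has information $\sum_i\operatorname{tr}\Sigma_i^{-1}$ per coefficient. Write $\sum^{(K)}$ for a sum with its $K$ largest terms removed.

**Corollary 1.**

*(a) Suppose each $R_i$ is exchangeable or AR(1), with its own parameter in $[0,1)$, and $m\ge t+4$. There is a $\rho$, depending only on $m$ and $t$ and admitting the score (3.1), such that with probability at least $1-e^{-K}$,*

$$J_K(\rho)\ge\frac1{64m^3}\sum\nolimits^{(8K)}\operatorname{tr}\Sigma_i^{-1}.$$

*(b) Suppose the $R_i$ belong to a given semialgebraic family of dimension $p$, and $r=p+t+3\le m$. Let $\lambda_r$ denote the $r$th smallest eigenvalue. There is a $\rho$ with $H(\rho)>0$, depending only on the family and $t$, such that with probability at least $1-e^{-K}$,*

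$$J_K(\rho)\ge\frac1{16r}\sum\nolimits^{(8K)}\lambda_r(\Sigma_i)^{-1}.$$

*(c) Suppose $m\in\{t+2,t+3\}$, and consider the setting of (2.9). For every $C<\infty$ there is $c>0$ such that every selection rule has worst-case success probability tending to zero over the models with normal $g_i$ and nonnegative exchangeable correlations that satisfy (C.3) and*

$$\sum\nolimits^{(8K)}\operatorname{tr}\Sigma_i^{-1}\ge cn,\qquad\min_{j\in S}|\beta_{0j}|\ge C\sqrt{\log d/(cn)}.$$

By part (a) and Theorem 1, one explicit equation obtains the gain from strong within-subject correlation, up to a constant and trimming. It does so without estimating any correlation parameter or locating any outlier.

## 5. Conclusion

For independent Gaussian covariates and polynomial sparsity, Hardy's inequality determines both the selection threshold of a robust longitudinal model and an optimal score for it. The result has several limitations. The number of visits is fixed, the constants $C_0$ and $C_*$ have not been optimized, and no numerical study is offered. Sharpness is proved only for $\Gamma=I_d$, and we do not claim that the dependence on $n_0$ is optimal. Covariates that are constant within subjects fall outside (C.1) and require a different analysis.

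## Appendix. Proofs

Constants $c$ and $C$ may change from line to line.

**Proof of Lemma 1.** Testing (2.2) with a bump function dilated to $B(0,R)$, where $R\ge\rho(0)$, shows that $H(\rho)\le C(m)$.

On a ball $B(0,R)$ we have $V_h\le(1-c_R)H(\rho)\rho^{-2}$ for some $c_R>0$. By (2.2), the form $\int(4|\nabla u|^2-V_hu^2)$ is therefore coercive on $H_0^1(B(0,R))$. The Lax–Milgram theorem gives a solution $\varphi_R$ of $4\Delta\varphi+V_h\varphi=0$ with boundary value one. Testing the equation with the negative part of $\varphi_R$ shows that $\varphi_R\ge0$, and Harnack's inequality gives $\varphi_R>0$.

The function $V_h$ is bounded and Lipschitz. By the Harnack and interior Schauder estimates [11, Chapters 6 and 8], a subsequence of $\varphi_R/\varphi_R(0)$ converges locally in $C^2$ to a positive solution $\varphi$ on $\mathbb R^m$. For $\psi_h=-2\nabla\log\varphi$,

$$2\operatorname{div}\psi_h-|\psi_h|^2=-4\Delta\varphi/\varphi=V_h.$$

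Fix $x$ and let $g(y)=\varphi(x+\rho_h(x)y)/\varphi(x)$ for $|y|\le1/2$. Since $\rho_h$ is 1-Lipschitz, $g$ solves $\Delta g+vg=0$ with a coefficient $v$ whose supremum and Lipschitz constant are at most $C(m)$. Also $g(0)=1$. The same two estimates bound $\log g$ in $C^{2,1/2}(B(0,1/8))$ by $C(m)$. Scaling back gives (2.4). □

**Proof of Lemma 2.** Put $v_i=\rho_h(e_i)^{-2}$. Then $\sum v_i\le CW$ and $\max v_i\le h^{-2}=W/N$. Taking a $1/2$-net on each support gives $\mathcal N\subset\mathcal S$ with $\log|\mathcal N|\le Ck\log(ed/k)$ and $\mathcal S\subset2\operatorname{conv}\mathcal N$.

Let $\theta\le1/256$, and define

$$t_i=\frac{\rho_h(e_i)}{h\sqrt\theta}\ge1,\qquad F(u)=\sum_i(|X_iu|-t_i)_+^2.$$

Then $\sum t_i^{-2}\le C\theta N$. For $u\in\mathcal N$ and a small constant $c$,

$$E\exp\{c(|2X_iu|-t_i)_+^2\}\le1+t_i^{-2}E\big[|2X_iu|^2e^{c|2X_iu|^2}\big]\le1+Ct_i^{-2}.$$

Hence $P\{F(2u)>C\theta N\}\le e^{-\theta N}$.

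The variables $v_i|X_iu|^2$ and $(X_iu)^T\psi_h'(e_i)X_iv$ have subexponential norm at most $Cv_i$. The second has mean $\operatorname{div}\psi_h(e_i)\,u^T\Gamma v$. Since $\sum v_i^2\le CW^2/N$, Bernstein's inequality shows that either sum deviates from its mean by more than $\eta W/8$ with probability at most $2e^{-c\eta^2N}$.

Take a union bound over $\mathcal N$ and $\mathcal N^2$, and extend to $\mathcal S$ by convexity or bilinearity. If $c_1$ is small in terms of $\theta$ and $\eta$, then with the stated probability, for all $u,v\in\mathcal S$,

$$F(u)\le C\theta N,\qquad\sum_iv_i|X_iu|^2\le CW,\qquad\Big|\sum_i(X_iu)^T\psi_h'(e_i)X_iv-Du^T\Gamma v\Big|\le\frac{\eta W}2.\tag{A.1}$$

Given $z\in\mathcal S$, let $\mathcal B=\{i:|X_iz|>2t_i\}$. If $i\notin\mathcal B$, then $|r_i-e_i|\le2\sqrt\theta\rho_h(e_i)$. By (2.4) and the Lipschitz property of $\rho_h$, the matrix $\psi_h'$ and the three functions in (2.7) change by at most $C\theta^{1/4}v_i$ between $e_i$ and $r_i$.

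If $i\in\mathcal B$, they change by at most $Ch^{-2}$. For such $i$ we have $1\le t_i\le(|X_iz|-t_i)_+$, so

$$|\mathcal B|\le F(z),\qquad\sum_{i\in\mathcal B}|X_iu|^2\le2F(z)+2F(u).$$

By (A.1) and the Cauchy–Schwarz inequality, replacing $e_i$ by $r_i$ contributes at most $C\theta^{1/4}W+C\theta N/h^2\le C\theta^{1/4}W$ to the left sides of (2.6) and (2.7). Choose $\theta$ to make this at most $\eta W/2$. □

**Proof of Theorem 1.** Here $C$ depends only on $m,\kappa,a,A,H_0$. We choose $\eta$ small in terms of these and $\epsilon$, take $\theta,c_1$ from Lemma 2, and then choose $C_0$ large. Finally, $C_*$ is chosen so that

$$K\ge\max\{1,\,16(1+1/\eta)/H_0\}\,\nu.$$

Since $\mathcal I>0$, we have $M\ge n>K\ge\nu\ge C_0$.

Write $W_\rho=\sum_iV_h(e_i)$, $W=\max_{\rho\in\mathcal R}W_\rho$ and $N(h)=h^2W$. A subject with $\rho(e_i)^2\le h^2/\eta$ contributes at least $H_0/(1+1/\eta)$ to $h^2W_\rho$. If $N(h)\le16\nu$, there are at most $K$ such subjects, and all the others satisfy $\rho_h^2\le(1+\eta)\rho^2$. Thus

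$$N(h)\le16\nu\quad\Longrightarrow\quad W\ge\mathcal I/(1+\eta).\tag{A.2}$$

*Step 1: a good event.* Call $(\rho,h)$ *relevant* if $h$ is on the grid used by the algorithm and $N(h)\ge\nu$. These pairs are nonrandom, and there are at most $7|\mathcal R|\log M$ of them. Fix one. Using the data before contamination, define

$$U(b)=\sum_iX_i^T\psi_h(Y_i-X_ib),\qquad D=\sum_i\operatorname{div}\psi_h(e_i),\qquad B=\sum_i|\psi_h(e_i)|^2\le CW.$$

Let $\|x\|_*=\sup_{u\in\mathcal S}u^Tx$. For large $C_0$, the conclusions of Lemma 2 fail with probability at most $1/Q$. Since $U(\beta_0)\sim N(0,B\Gamma)$, a union bound over $\mathcal N$ gives, except with probability $1/Q$,

$$\|U(\beta_0)\|_*\le C\sqrt{LW}.\tag{A.3}$$

We next define the oracle root. Let $\Gamma_S$ be the submatrix of $\Gamma$ on $S$, and let $\xi(b)=\Gamma_S^{1/2}(b-\beta_0)_S$. If exactly one $b$ supported on $S$ satisfies $U_S(b)=0$ and $|\xi(b)|\le\theta h/(4\sqrt\kappa)$, call it $\tilde\beta$. Otherwise put $\tilde\beta=\beta_0$. When $S$ is empty, $\tilde\beta=0$ and the statements about coordinates in $S$ are omitted.

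Let $\xi=\xi(\tilde\beta)$ and $g=\Gamma_S^{-1/2}U_S(\beta_0)\sim N(0,BI)$. Put $g'=|g|\xi/|\xi|$, with $g'=g$ if $\xi=0$. Multiplying all the standard Gaussian matrices $X_{iS}\Gamma_S^{-1/2}$ on the right by an orthogonal matrix $O$ preserves their law and replaces $\xi,g,g'$ by $O^T\xi,O^Tg,O^Tg'$. So $g'$ is rotationally invariant and $|g'|=|g|$. It follows that $g'\sim N(0,BI)$. Except with probability $2/Q$,

$$\|\Gamma_S^{-1/2}g'\|_\infty\le\sqrt{\kappa B}\,z_s.\tag{A.4}$$

For $j\notin S$, write column $j$ of $X_i$ as $X_{iS}\gamma_j+\tilde x_{ij}$. For each $j$, the entries of the vectors $\tilde x_{ij}$ are independent centered normals with variance at most one, independent of all the $X_{iS}$. The residuals $\tilde r_i=Y_i-X_i\tilde\beta$ are functions of the $X_{iS}$. Conditioning on these shows that, except with probability $2/Q$,

$$\max_{j\notin S}\Big|\sum_i\tilde x_{ij}^T\psi_h(\tilde r_i)\Big|\le z_d\Big\{\sum_i|\psi_h(\tilde r_i)|^2\Big\}^{1/2}.\tag{A.5}$$

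All original subjects have $w_i=1$, except with probability $\delta/4$. A union bound shows that this and all the preceding statements hold for every relevant pair with probability at least $1-\delta$. We work on that event.

Contamination changes at most $n_0$ terms in each sum, and every term that counts has bounded covariates. Since $|\psi_h|\le C/h$ and $h^{-2}\le W/(C_0L)$,

$$\sup_b\|U_h^R(b)-U(b)\|_*\le C\sqrt L/h\le\eta\sqrt W.\tag{A.6}$$

Similarly, contamination changes the scalar sums in Step 1 of the algorithm by at most $Cn_0/h^2\le\eta W$.

*Step 2: one iteration.* Let $\mathcal K$ be the set of $k$-sparse $b$ with $|b-\beta_0|\le\theta h$. Suppose the algorithm enters a level $h$ with

$$N(h)\ge\nu,\qquad|b-\beta_0|\le\theta h/4.\tag{A.7}$$

By (2.7), each computed sum $\sum_iw_iV_h(r_i)$ is within $2\eta W$ of $W_\rho$. Hence $\hat W=\{1+O(\eta)\}W$, and the selected $\rho$ has $W_\rho\ge(1-4\eta)W$.

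By (2.3), $2D-B\ge W_\rho$, and so $BW_\rho\le B(2D-B)\le D^2$. Together with (2.7), this gives

$$D\ge W/4,\qquad B/D^2\le(1+C\eta)/W,\qquad\hat D=\{1+O(\eta)\}D.\tag{A.8}$$

Put $G(b)=b+U(b)/\hat D$. Let $b,b'\in\mathcal K$, with $b'$ supported on $S$. Integrating (2.6) along the segment between them and using $\|I_d-\Gamma\|\le1-1/\kappa$, we obtain

$$\|G(b)-G(b')\|_*\le(1-1/\kappa+\zeta)|b-b'|.\tag{A.9}$$

For every $x$ we also have $|\Pi_kx-b'|\le(1+\zeta)\|x-b'\|_*$. This is immediate if $k=d$. Otherwise, let $\mathcal A$ be the retained set and $E=S\setminus\mathcal A$. The claim follows from $\Pi_kx-b'=(x-b')_{\mathcal A\cup S}-x_E$ and

$$|x_E|^2\le(s/k)|x_{\mathcal A\setminus S}|^2\le\zeta^2\|x-b'\|_*^2.$$

The map $T_\lambda$ is coordinatewise $a/(a-1)$-Lipschitz. Thus, whenever $T_\lambda x'=b'$, (A.6) and (A.9) yield

$$|\Phi_\lambda(b)-b'|\le\omega|b-b'|+C\|G(b')-x'\|_*+C\eta/\sqrt W.\tag{A.10}$$

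The last term is absent when $n_0=0$. For large $C_0$, the bounds $\nu\le h^2W\le CM$ imply

$$\sqrt{L/W}\le h/\sqrt{C_0},\qquad\omega^{t_0}h\le h/M\le\eta/\sqrt W.\tag{A.11}$$

*Step 3: proof of (a).* We show that (A.7) holds at every level visited. At the first level, $|\beta_0|\le M\le\theta M^2/4$. If $N(M^2)<\nu$, then (A.2) would give $N(M^2)\ge M^4\mathcal I/2\ge M^2/2\ge\nu$, a contradiction.

Assume (A.7) at level $h$. Apply (A.10) with $\lambda=0$ and $x'=b'=\beta_0$. By (A.3),

$$|\Phi_0(b)-\beta_0|\le\omega|b-\beta_0|+C\sqrt{L/W}.$$

By (A.11), the last term is at most $(1-\omega)\theta h/16$ for large $C_0$. The iterates therefore stay in $\mathcal K$, and after $t_0$ iterations

$$|b-\beta_0|\le\min\{\theta h/8,\ C\sqrt{L/W}\}.\tag{A.12}$$

If the algorithm continues, then $N(h)>4\nu$ and $N(h/2)\ge N(h)/4>\nu$. So (A.7) holds at the next level.

If it stops, either $N(h)\le16\nu$, or $h\le1/M$ and $W\ge\nu M^2$. In both cases $W\ge\mathcal I/(1+\eta)$. Together with (A.12), this proves (a).

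*Step 4: proof of (b) and (c).* Consider the final pair $(\rho,h)$. By (A.3), (A.9) and (A.11), the map $b\mapsto G(b)_S$ is a contraction of $\{b\in\mathcal K:\operatorname{supp}b\subset S\}$ into itself. Its unique fixed point is within $C\sqrt{L/W}\le\theta h/(4\sqrt\kappa)$ of $\beta_0$. It therefore equals $\tilde\beta$, and $U_S(\tilde\beta)=0$.

By (2.6),

$$\xi^Tg=(\tilde\beta-\beta_0)^T\{U(\beta_0)-U(\tilde\beta)\}\ge(1-C\eta)D|\xi|^2.$$

Hence $|\xi|\le(1+C\eta)|g|/D$. Since $\xi$ is a nonnegative multiple of $g'$, (A.4) and (A.8) give

$$\|\tilde\beta-\beta_0\|_\infty\le(1+C\eta)\sqrt\kappa\,z_s/\sqrt W.$$

For $j\notin S$, the sum in (A.5) equals $U_j(\tilde\beta)$, because $U_S(\tilde\beta)=0$. By (2.7) and (A.8),

$$|G(\tilde\beta)_j|\le z_d\sqrt{B+\eta W}/\hat D\le(1+C\eta)z_d/\sqrt W.$$

Now $\lambda=(1+\epsilon/4)\{1+O(\eta)\}z_d/\sqrt W$ and $z_d\ge1$. For small $\eta$, condition (2.8) implies that $\tilde\beta$ has the signs of $\beta_0$, and that

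$$|G(\tilde\beta)_j|=|\tilde\beta_j|\ge a\lambda+\frac\epsilon{8\sqrt W}\quad(j\in S),\qquad|G(\tilde\beta)_j|\le\lambda-\frac\epsilon{8\sqrt W}\quad(j\notin S).\tag{A.13}$$

Thus $T_\lambda G(\tilde\beta)=\tilde\beta$. Taking $x'=G(\tilde\beta)$ in (A.10) gives

$$|\Phi_\lambda(b)-\tilde\beta|\le\omega|b-\tilde\beta|+C\eta/\sqrt W.$$

Starting from $\bar\beta$, the iterates stay within $\theta h/2$ of $\tilde\beta$, and hence in $\mathcal K$. By (A.11), after $t_0$ iterations they are within $C\eta/\sqrt W$ of $\tilde\beta$. In the last iteration, the argument of $T_\lambda$ then differs from $G(\tilde\beta)$ by at most $C\eta/\sqrt W$ in every coordinate. This is smaller than the margins in (A.13), which proves (b).

If $n_0=0$, then $U_h^R=U$ and the iterates converge to $\tilde\beta$. By (A.13), $\tilde\beta$ solves (2.5). This proves (c). □

The lower bounds rest on the following lemma. Write $I(f)=\int|\nabla f|^2/f$.

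**Lemma 3.** *Let $f$ be a fixed mixture of normal densities on $\mathbb R^m$ whose means and positive definite covariances range over a compact set. In the setting of (2.9), let the errors be independent with density $f$. Let $1<\gamma<1+\sqrt\vartheta$ and $\mu=\gamma\{2\log d/(nI(f))\}^{1/2}$. Let the coefficients independently equal $\mu$ with probability $s/(2d)$, and zero otherwise. Then $P(\hat S=S)\to0$ for every rule $\hat S$.*

**Proof.** The success probability is maximized by a posterior mode. It suffices to show that $S$ is not a mode, with probability tending to one.

Let $\ell=\log f$, and let $X_i^{(j)}$ be column $j$ of $X_i$. Adding $j\notin S$ to $S$ changes the log posterior by $\Lambda_j-\{1-\vartheta+o(1)\}\log d$, where

$$\Lambda_j=\sum_i\{\ell(e_i-\mu X_i^{(j)})-\ell(e_i)\}.$$

Given $S$ and the errors, these variables are independent and identically distributed.

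Fix a real $\tau$. For $z\sim N(0,I_m)$, put

$$\chi_x(u)=\log E\exp[\tau\{\ell(x-uz)-\ell(x)\}].$$

Then $\chi_x(0)=\chi_x'(0)=0$ and $\chi_x''(0)=\tau\Delta\ell(x)+\tau^2|\nabla\ell(x)|^2$.

Derivatives of $\ell$ of order $j=1,2,3$ are bounded by $C(1+|x|)^j$. In particular, $|\ell(x-uz)-\ell(x)|\le C|u|(1+|x|^2+|z|^2)$ for $|u|\le1$. For small $u_0$, differentiation under the expectation therefore gives

$$\sup_{|u|\le u_0}|\chi_x'''(u)|\le C(1+|x|)^Ce^{Cu_0|x|^2}.$$

Since $f(x)\le Ce^{-c|x|^2}$, this bound is integrable under $f$ when $u_0$ is small enough.

We have $\mu\to0$ and $\int f\Delta\ell=-I(f)$. Realize the errors as one infinite sequence. Taylor's formula and the strong law give, almost surely,

$$\frac1{\log d}\log E(e^{\tau\Lambda_j}\mid e_1,\dots,e_n)=\frac1{\log d}\sum_i\chi_{e_i}(\mu)\to\gamma^2(\tau^2-\tau).$$

This holds simultaneously for rational $\tau$, and hence for all $\tau$ by convexity. By the Gärtner–Ellis theorem, $\Lambda_j/\log d$ conditionally satisfies a large deviation principle with speed $\log d$ and rate function $(y+\gamma^2)^2/(4\gamma^2)$.

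At $y=1-\vartheta$ this rate is less than one, because $(\gamma-1)^2<\vartheta$. So for some $y>1-\vartheta$ and $c>0$, the conditional probability that $\Lambda_j>y\log d$ is eventually at least $d^{-1+c}$. With probability tending to one there are at least $d/2$ inactive variables, and one of them then increases the posterior. □

**Proof of Theorem 2.** For (a), apply Theorem 1 with $\mathcal R=\{\rho\}$, $\kappa=1$ and $\delta=1/\log d$. Choose $a>1$ and $\epsilon$ with $(1+\epsilon)a<\{H(\rho)/H\}^{1/2}$. By (2.9), $L=o(K)$ and

$$z_d\sim\sqrt{2\log d},\qquad z_s\sim\sqrt{2\vartheta\log d}.$$

Eventually $\mathcal I\ge H(\rho)J\ge M^{-2}$, so (2.8) holds throughout $\Theta(H,J)$.

For (b), the definition of $H(\rho)$ and monotone convergence give $h>0$ and $u\in C_c^\infty$ with

$$\int u^2=1,\qquad4\int|\nabla u|^2<H\int u^2\rho_h^{-2}.$$

Let $f$ be the convolution of $u^2$ with a centered normal density of small variance. By the Cauchy–Schwarz inequality, $I(f)\le4\int|\nabla u|^2$. Since $\rho_h^{-2}$ is bounded and continuous, we can choose the variance and a constant $c$ so that

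$$I(f)/H<c<\int f\rho_h^{-2}.$$

For independent errors with density $f$, with probability tending to one,

$$J_K(\rho)\ge\sum_i\rho_h(e_i)^{-2}-K/h^2\ge cn.$$

Choose $\gamma\in(1,1+\sqrt\vartheta)$ larger than $(1+\sqrt\vartheta)\{I(f)/(Hc)\}^{1/2}$. The random coefficients and errors of Lemma 3 then belong to $\Theta(H,cn)$ with probability tending to one. Their average success probability tends to zero, and hence so does the infimum over this class.

If $\rho$ is homogeneous, multiply the coefficients and errors by $(cn/J)^{1/2}$. This gives an equivalent experiment in $\Theta(H,J)$. The bound in (C.3) still holds because $s\log d/J=o(M^2)$. □

**Proof of Proposition 1.** We show that both properties are equivalent to

$$\int_{B(x,R)}\rho^{-2}\le CR^{m-2}\qquad\text{for all }x\text{ and }R>0.\tag{A.14}$$

Testing (2.2) with a cutoff function gives (A.14).

Conversely, assume (A.14). Taking $x\in Z$ shows that $m\ge3$. With a suitable normalizing constant $c_m$, the field

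$$F(x)=c_m\int\frac{x-y}{|x-y|^m}\rho(y)^{-2}\,dy$$

has distributional divergence $\rho^{-2}$. Splitting the integral into $B(x,\rho(x)/2)$ and dyadic shells, and using (A.14), gives $|F|\le C/\rho$. Hence

$$\int u^2\rho^{-2}=-2\int uF^T\nabla u\le C\Big(\int u^2\rho^{-2}\Big)^{1/2}\Big(\int|\nabla u|^2\Big)^{1/2},$$

so $H(\rho)>0$.

If $\dim_AZ<\alpha<m-2$, the set $\{\rho<r\}\cap B(x,R)$ has volume at most $CR^\alpha r^{m-\alpha}$ for $r\le R$. Summing over dyadic $r$ gives (A.14).

Finally, assume (A.14), and let $E=Z\cap\bar B(x,R)$ be nonempty. Let $v(r)$ be the volume of the $r$-neighborhood of $E$, and let $n(r)$ be the size of a maximal $r$-separated subset of $E$. Then $v(r)\asymp n(r)r^m$. Cover the neighborhood by $n(r)$ balls of radius $2r$. Since $\operatorname{dist}(\cdot,E)\ge\rho$, (A.14) gives

$$\Psi(r):=\int_0^rv(y)y^{-3}\,dy\le Cn(r)r^{m-2}\le C_1v(r)r^{-2}=C_1r\Psi'(r)$$

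for almost every $r$. Thus $\Psi(r)r^{-1/C_1}$ is nondecreasing. For $r<R$,

$$n(r)r^{m-2}\le C\Psi(2r)\le C(r/R)^{1/C_1}\Psi(2R)\le C(r/R)^{1/C_1}R^{m-2}.$$

Therefore $\dim_AZ\le m-2-1/C_1$. □

**Proof of Corollary 1.** Suppose first that $\rho(e_i)^2\le\xi_i$, where the $\xi_i$ are independent and $E\xi_i\le1/(2v_i)$ for positive numbers $v_i$. We claim that

$$P\Big\{J_K(\rho)\ge\frac18\sum\nolimits^{(8K)}v_i\Big\}\ge1-e^{-K}.\tag{A.15}$$

We may assume $1\le K\le n/8$. Let $\bar v$ be the $8K$th largest $v_i$. Put $v_i'=\min(v_i,\bar v)$ and $\Omega=\sum v_i'\ge8K\bar v$. The independent events $\{\xi_i\le1/v_i\}$ have probability at least $1/2$. By Hoeffding's inequality, the sum of $v_i'$ over the events that occur is at least $\Omega/4$, except with probability $e^{-\Omega/(8\bar v)}\le e^{-K}$. Removing $K$ terms loses at most $\Omega/8$. This proves (A.15).

For (a), let $Z$ consist of the sums of a constant vector and a $t$-sparse vector. It is a finite union of subspaces of codimension $m-t-1\ge3$. Take $\rho=\operatorname{dist}(\cdot,Z)$ and $\xi_i=|g_i-g_{i1}\mathbf 1|^2$. If $\alpha_i$ is the correlation parameter, then $E\xi_i\le2m^2\sigma_i^2(1-\alpha_i)$, and the smallest eigenvalue of $R_i$ is at least $(1-\alpha_i)/2$. Hence $E\xi_i\le4m^3/\operatorname{tr}\Sigma_i^{-1}$, and (A.15) applies.

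For (b), choose semialgebraically, for each $R$ in the family, a subspace $E(R)$ spanned by eigenvectors of its $m-r$ largest eigenvalues [7, Chapter 6]. Let $Z$ be the closure of the set of sums of a vector in some $E(R)$ and a $t$-sparse vector. It is semialgebraic, with dimension at most $p+(m-r)+t=m-3$ [7, Chapter 4].

For a semialgebraic set of dimension $j$, the part in any ball of radius $R$ is covered by $C(R/y)^j$ balls of radius $y<R$, with $C$ independent of the ball [23, Chapter 5]. So $\dim_AZ\le m-3$, and $\rho=\operatorname{dist}(\cdot,Z)$ has $H(\rho)>0$ by Proposition 1. Apply (A.15) with $\xi_i=\operatorname{dist}\{g_i,E(R_i)\}^2$, whose mean is at most $r\lambda_r(\Sigma_i)$.

For (c), let $m'=m-t-1\in\{1,2\}$. For a large fixed $T$, draw the $\tau_i$ independently and uniformly from $[1,T]$, and set

$$\Sigma_i=\tau_iI_m+\frac{T-\tau_i}{m-t}\mathbf 1\mathbf 1^T.$$

Let $o_i$ replace the first $t$ entries of $g_i$ by independent $N(0,T)$ variables. After a rotation, the error density $f$ is the product of the $N(0,TI_{t+1})$ density and

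$$f_1=\frac1{T-1}\int_1^T\phi_\tau\,d\tau,$$

where $\phi_\tau$ is the $N(0,\tau I_{m'})$ density. The heat equation gives $\Delta f_1=2(\phi_T-\phi_1)/(T-1)$. Integrating by parts, with $z\sim N(0,I_{m'})$,

$$I(f_1)=\frac2{T-1}E\{\log f_1(z)-\log f_1(\sqrt Tz)\}.$$

Since $m'\le2$, we have $\sup f_1\le CT^{-m'/2}\log T$. Restricting the defining integral to $[T/2,T]$ gives $f_1(\sqrt Tz)\ge C^{-1}T^{-m'/2}e^{-|z|^2}$. Hence

$$I(f)=I(f_1)+(t+1)/T=O(\log\log T/T).$$

On the other hand, $\operatorname{tr}\Sigma_i^{-1}\ge1/\tau_i$. With probability tending to one, the trimmed sum in (c) is therefore at least $cn$, where $c=\log T/(2T)$. The ratio $I(f)/c$ tends to zero as $T\to\infty$. For $T$ large enough, the coefficient $\mu$ in Lemma 3 exceeds the bound required in (c), and that lemma completes the proof. □
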